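\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Safety Certificates from Slowly Sampled Data: Aliasing and Sample Complexity for Analytic Control-Affine Systems}
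\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control barrier function (CBF) constraint involves the velocity of the plant, whereas sampled data record only where the plant ends up after one sampling period. Certificates built on difference quotients therefore carry an error that more data cannot remove. This paper determines when that error is avoidable for a control-affine plant with $n$ states that is analytic, globally Lipschitz and strongly accessible. Certificates must be valid for every control-affine system that obeys given Lipschitz and size bounds. We prove two results for all but countably many sampling periods, however long. First, the Lipschitz control-affine systems with the same zero-order hold transitions as the plant are exactly those obtained by adding a periodic motion that commutes with it. Second, if no such alias obeys the given bounds, then $O(\delta^{-(n+4)}\log(1/\delta))$ transitions with Gaussian noise, started in a large enough ball, certify the CBF constraint to accuracy $\delta$ on any compact set that avoids a closed set of codimension at least two. For a plant that obeys the bounds strictly, this number is optimal up to the logarithm, even among adaptive experiments of bounded duration that sample arbitrarily fast. For a DC motor model, no period and no state has to be excluded.
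\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn a safety requirement into an inequality on the input \cite{ames}. Evaluating this inequality requires the vector field of the plant. When the plant is unknown, the vector field must be inferred from data, and digital hardware supplies only transitions: a state, an input held for a period $\tau$, and the state that follows.

Niu, Zhang and Clark \cite{niu} showed how to build a valid CBF constraint from such transitions and known Lipschitz bounds. They enclose the velocity in an interval around a difference quotient, and suggest that the interval collapses once the data cover the safe set. However, its width contains a term that depends on $\tau$ and does not decrease as data are added. This raises a basic question. Does a slow sensor limit what can be certified, and if it does not, how many more samples does it need than a fast one?

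Without inputs, information is indeed lost. The scalar systems $\dot x=1$ and $\dot x=1/(1+a\cos(2\pi x/\tau))$, with $|a|<1$, have identical transitions at period $\tau$. We show that inputs change the picture. Every vector field is invariant under its own time-$\tau$ map, and once that map is known, the invariance is a \emph{linear} equation for the vector field. There is one equation for each input value, while a control-affine system with $m$ inputs has only $m+1$ unknown vector fields. Our proofs exploit this surplus.

Throughout, the plant has $n$ states and is analytic, globally Lipschitz and strongly accessible. The systems from which it must be distinguished are control-affine and merely Lipschitz. The period is arbitrary outside a countable set that depends on the plant. Our contributions are as follows.
\begin{itemize}
\item We classify all systems with the same transitions as the plant (Theorem~\ref{thm:alias}). Either the plant has a certain rotational symmetry and is ambiguous at every period, or it is determined at all but countably many periods, with no upper limit on the period.
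\item When the known bounds exclude these systems, we bound the error in the vector field by a power of the error in the transitions (Theorem~\ref{thm:stable} and Corollary~\ref{cor:Lp}). The bound holds on compact sets that avoid a closed set of codimension at least two.
\item Under the same conditions, we certify the CBF constraint on such sets to accuracy $\delta$ from $O(\delta^{-(n+4)}\log(1/\delta))$ noisy transitions, collected offline in a large enough ball. With high probability, the resulting controller is safe for all time if the known-model constraint is strictly feasible (Theorem~\ref{thm:safe}).
\item For a plant that obeys the known bounds strictly, order $\delta^{-(n+4)}$ samples are necessary, even if inputs and sampling times within a bounded horizon are chosen freely and adaptively (Theorem~\ref{thm:lower}). Slow sampling thus costs at most a constant and a logarithmic factor.
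\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and background, and Section~\ref{sec:problem} states the problem. The results are proved in Section~\ref{sec:sol} and applied to a DC motor in Section~\ref{sec:case}. Section~\ref{sec:conclusion} closes with open questions.

\section{Related Work}\label{sec:related}

CBF constraints for a known sampled-data plant are tightened by a margin that covers the motion between samples \cite{cortez,breeden}, and we use the same device. For unknown plants, the difference-quotient enclosures of \cite{niu} and of the recent work \cite{mesbah} are valid under Lipschitz bounds alone, but their width is limited by the differencing window. The Gaussian process method of \cite{capone} assumes noisy measurements of the state derivative.

For linear systems, aliasing is governed by the branches of the matrix logarithm \cite{yue}. Zeng et al.\ \cite{zeng} obtain a Nyquist-type critical period for autonomous nonlinear systems that have a suitable Koopman invariant subspace with a bounded generator. Theorem~\ref{thm:alias} needs no such subspace and applies above any critical period.

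Sample complexity bounds for learning Lipschitz differential equations from solutions observed on a time grid are given in \cite{pan}. The exponent $n+4$ appears in the work of Sch\"otz \cite{schotz} and of Sch\"otz and Siebel \cite{siebel} on autonomous equations, where it is attained with a time step that tends to zero. Our point is that inputs make it attainable at a fixed step. Estimation at a fixed step has been studied for reversible diffusions \cite{gobet,nickl}, using the spectral theory of the transition operator.

Several ingredients of our proofs have precedents. Exceptional sampling periods go back to \cite{khn}. Accessibility under sampling is studied in \cite{sontag,jakubczyk}, and Step~2 of Lemma~\ref{lem:access} is the usual maximal-rank argument of that theory. Averaging over a parameter to gain regularity is classical for functional equations \cite{jarai}. Corollary~\ref{cor:finite} is analogous to a theorem of Antonelli and Le Donne \cite{antonelli} on functions that are polynomial along the generators of a Lie group.

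\section{Preliminary Background}\label{sec:prelim}

\subsection{Fields and Flows}
The input set $\cU\subset\R^m$ is a compact box with nonempty interior $\cU^\circ$. A \emph{field} is a map $z(x,u)=Z(x)\hat u$, where $\hat u=(1,u)\in\R^{m+1}$ and $Z(x)$ is a real or complex $n\times(m+1)$ matrix. A \emph{system} is a real field on $\R^n$ that is globally Lipschitz in $x$. The plant is the system
\begin{equation}\label{eq:plant}
\dot x=F(x,u)=f(x)+g(x)u .
\end{equation}
Its flow under a constant input $u$ is $\varphi_u^t$. The flow of another system $G$ is written $\psi_u^t$.

Suppose $F$ is smooth, and let $g_i$ be the columns of $g$. The plant is \emph{strongly accessible} at $x$ if the Lie algebra generated by the vector fields $\ad_{F(\cdot,u)}^jg_i$, $j\ge0$, spans $\R^n$ at $x$ \cite{sussmann}. This algebra is the ideal generated by the $g_i$ in the Lie algebra of $f,g_1,\dots,g_m$, so it does not depend on $u$.

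For a vector-valued function $y(x,u)$, define
\begin{equation}\label{eq:T}
(T_ty)(x,u)=D\varphi_u^t(x)^{-1}\,y(\varphi_u^t(x),u).
\end{equation}
Then $T_{t+s}=T_tT_s$ and $T_tF=F$. For smooth $y$ we have $\frac{d}{dt}T_ty=T_t\cL y=\cL T_ty$, where $\cL y=(Dy)F-(DF)y$. A system $H$ satisfies $T_tH=H$ for all $t$ exactly when its flow commutes with that of $F$ for each fixed input. Note that $T_t$ and $\cL$ need not preserve affine dependence on $u$.

\subsection{Control Barrier Functions}
The safe set is $\cC=\{x:h(x)\ge0\}$, where $h$ has a locally Lipschitz gradient. Let $\alpha:\R\to\R$ be locally Lipschitz and strictly increasing with $\alpha(0)=0$. For a system $G$, set
\[
b_G(x,u)=Dh(x)G(x,u)+\alpha(h(x)).
\]
A trajectory of $G$ that starts in $\cC$ and satisfies $b_G\ge0$ remains in $\cC$, since $h$ increases wherever it is negative \cite{ames}.

\subsection{Notations}
Norms are Euclidean or induced, and $D$ is the Jacobian in $x$. We write $\|z\|_Q$ for the essential supremum of $|z|$ on $Q\times\cU$. Subsets of $\cU$ are measured by the uniform probability measure. The letter $c$ denotes positive constants that may change from line to line.

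\section{Problem Formulation}\label{sec:problem}

The designer knows constants $L$ and $\beta$. Let $\cP$ be the class of systems $G$ such that $G(\cdot,u)$ is $L$-Lipschitz and $|G(0,u)|\le\beta$ for all $u\in\cU$. This class is compact under locally uniform convergence. The following assumptions hold throughout.

\begin{assumption}\label{as:prior}
The plant $F$ belongs to $\cP$, and $\cC$ is compact.
\end{assumption}

\begin{assumption}\label{as:plant}
The plant $F$ is real analytic and strongly accessible at every $x\in\R^n$.
\end{assumption}

Assumption~\ref{as:plant} is needed only for the accuracy of our certificate. Its validity will not depend on it.

Fix a data period $\tau>0$. In one \emph{experiment}, the designer selects $(x,u)$, holds $u$ for time $\tau$ from $x$, and observes the final state plus independent $N(0,\sigma^2I)$ noise, with $\sigma>0$ known. Experiments are performed offline. Unlike in \cite{niu}, they may start outside $\cC$.

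\begin{problem}\label{prob}
Using as few experiments as possible, construct a function $\lb$ with the following properties, each with high probability. Whichever $G\in\cP$ generates the data, $\lb\le b_G$ on $\cC\times\cU$. When $F$ generates the data, $b_F-\lb$ is of order $\delta$.
\end{problem}

\begin{definition}
An \emph{alias} at period $\tau$ is a system $G\ne F$ with $\psi_u^\tau=\varphi_u^\tau$ on $\R^n$ for all $u\in\cU$. A \emph{hidden rotation} is a nonzero system $H$ such that, for each $u\in\cU$, the flow of $H(\cdot,u)$ commutes with the flow of $F(\cdot,u)$ and equals the identity at time $1$.
\end{definition}

For example, the oscillator $\dot\zeta=i\zeta+u$ on $\mathbb{C}$ has the hidden rotation $H=2\pi F$. No number of experiments can distinguish the plant from an alias.

\section{Solution Approach}\label{sec:sol}

We first study the accessibility of the sampled plant and derive an integral formula for approximate solutions of $T_\tau z=z$. This formula gives both the classification of aliases and a stability estimate. We then construct the certificate and prove the lower bound.

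\subsection{Accessibility of the Sampled Plant}

A \emph{word} is a sequence $\kappa\in\{-1,1\}^N$ with $\sum_i\kappa_i=0$. Its endpoint map is
\[
\Gamma(x,\bu)=\varphi_{u_N}^{\kappa_N\tau}\circ\dots\circ\varphi_{u_1}^{\kappa_1\tau}(x),\qquad \bu\in(\cU^\circ)^N.
\]
Let $\cO_\tau$ be the set of $x$ at which $\partial_\bu\Gamma(x,\bu)$ has rank $n$ for some word and some $\bu$. This set is open. It is invariant under every $\varphi_u^{\pm\tau}$, since one can add a step at the start of a word and an opposite step at its end.

Let $\partial_u^2$ denote the collection of second derivatives in $u$, and define
\[
P(t)=T_{-t}\,\partial_u^2\,T_t .
\]
By the chain rule and the variational equation,
\begin{equation}\label{eq:V}
T_{-t}\,\partial_{u_i}T_t\,y=\partial_{u_i}y+(Dy)V_i^t+M_i^ty,\qquad
V_i^t=(\partial_{u_i}\varphi_u^t)\circ\varphi_u^{-t}=\int_0^tT_{-s}g_i\,ds,
\end{equation}
for certain matrices $M_i^t(x,u)$. Hence $P(t)$ is a differential operator of order two. With $p=(x,u)$, we can write $(P(t)y)(p)=R(t,p)\,j^2y(p)$. Here $j^2y$ lists the derivatives of $y$ in $p$ of order at most two, and the matrix $R$ is analytic in $(t,p)$.

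Let $q(p)$ be the dimension of the span of the rows of all $R(t,p)$, $t\in\R$, and let $q^*$ be its maximum on $\R^n\times\cU^\circ$. Let $\cG_\tau$ be the open set of $p\in\R^n\times\cU^\circ$ at which the rows of the matrices $R(k\tau,p)$, $k\in\Z$, already have rank $q^*$. For $p\in\cG_\tau$ and $y$ smooth near $p$,
\begin{equation}\label{eq:interp}
(P(k\tau)y)(p)=0\ \text{ for all }k\in\Z\quad\Longrightarrow\quad(P(t)y)(p)=0\ \text{ for all }t\in\R.
\end{equation}

\begin{lemma}\label{lem:access}
There is a countable set $E_0$ such that the following hold for $\tau\notin E_0$.
\begin{enumerate}
\item[(a)] $\cG_\tau$ is dense in $\R^n\times\cU^\circ$ and is contained in $\cO_\tau\times\cU^\circ$.
\item[(b)] $\R^n\setminus\cO_\tau$ is a countable union of submanifolds of codimension at least two. For each $u$ and almost every $x$, we have $\varphi_u^t(x)\in\cO_\tau$ for all $t\in\R$.
\item[(c)] Any two points of $\cO_\tau$ are joined by a word.
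\end{enumerate}
Moreover, each $x\in\R^n$ lies in $\cO_\tau$ for all but countably many $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1.} The set $\{q=q^*\}$ is dense, because it contains the set where some nonzero analytic minor does not vanish. Choose a dense sequence $p_j=(x_j,u_j)$ in it. Let $E_0$ be the union of the countable sets given by Proposition~\ref{prop:app} in the Appendix for the functions $R(\cdot,p_j)$, and let $\tau\notin E_0$.

We have $T_sP(t)=P(t-s)T_s$, and $T_s$ induces an isomorphism from second-order jets at $(\varphi_{u_j}^s(x_j),u_j)$ to those at $p_j$. The rows of the $R(k\tau,\cdot)$ at the former point therefore have the same rank as the rows of the $R(k\tau-s,p_j)$, which is $q^*$. Thus the whole trajectory through each $p_j$ lies in $\cG_\tau$. In particular, $\cG_\tau$ is dense.

\emph{Step 2.} Let $(x,u)\in\cG_\tau$ and $\xi\in\R^n$, and apply \eqref{eq:interp} to $y(x',u')=(\xi^\top(x'-x))^2v$ with $v\ne0$. By \eqref{eq:V}, the components of $(P(t)y)(x,u)$ are $2(\xi^\top V_i^t)(\xi^\top V_l^t)v$. A vector orthogonal to all $V_i^{k\tau}$ is thus orthogonal to all $V_i^t$, so
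\begin{equation}\label{eq:span}
\operatorname{span}\{V_i^{k\tau}:k\in\Z,\ i\le m\}=\operatorname{span}\{V_i^t:t\in\R,\ i\le m\}\quad\text{on }\cG_\tau.
\end{equation}

Fix $(x_0,u_0)\in\cG_\tau$. Choose a word and inputs that maximize the rank $d$ of $\partial_\bu\Gamma(x_0,\bu)$. By appending the inverse steps, we may assume that the endpoint is $x_0$. By the constant rank theorem, nearby inputs give endpoints that fill a $d$-dimensional submanifold $M$ through $x_0$. Appending $\varphi_v^{k\tau}\circ\varphi_{u_0}^{-k\tau}$, with $v$ near $u_0$, cannot raise the rank. Hence every $V_i^{k\tau}(\cdot,u_0)$ is tangent to $M$.

By \eqref{eq:span}, every $V_i^t(\cdot,u_0)$ is tangent to $M$ near $x_0$. So are their derivatives at $t=0$, namely $\pm\ad^j_{F(\cdot,u_0)}g_i$, and all brackets of these. Assumption~\ref{as:plant} gives $d=n$, which proves (a).

\emph{Step 3.} The complement of $\cO_\tau$ is the common zero set of a family of analytic minors. It is therefore a countable union of connected analytic submanifolds (see the Appendix). None is open, by (a). Suppose that one of them is a hypersurface. By Assumption~\ref{as:plant}, $F(x,u)$ is transverse to it at one of its points $x$ for some $u\in\cU^\circ$. The trajectory through any $p_j$ close to $(x,u)$ then meets this hypersurface, contrary to Steps 1 and 2.

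All the submanifolds thus have dimension at most $n-2$. For fixed $u$, the points whose trajectories meet them form a countable union of smooth images of manifolds of dimension at most $n-1$, which is a null set. This proves (b).

\emph{Step 4.} Being joined by a word is an equivalence relation. The class of a point of $\cO_\tau$ contains an open set, by the rank condition. The diffeomorphisms $\Gamma(\cdot,\bu)$ preserve the class and act transitively on it, so the class is open. By (b), almost every line in any given direction lies in $\cO_\tau$. Hence $\cO_\tau$ is connected and is a single class, which proves (c).

Finally, fix any $x$ and repeat the maximal-rank argument with steps of arbitrary real duration. Now \eqref{eq:span} is not needed, and we obtain an endpoint map of rank $n$ at $x$. After a small perturbation its durations are $k_i/l$ with integers $k_i,l$. With durations $k_i\tau$, the relevant minor is analytic in $\tau$ and nonzero at $\tau=1/l$, so it has countably many zeros. Splitting the steps, and appending further steps to obtain a word, does not lower the rank.
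\end{proof}

\subsection{A Reproducing Formula}

The next lemma recovers an approximately invariant field on all of $\cO_\tau$ from its values on one ball. It tolerates a small set of inputs about which nothing is known. This feature will remove the input dimension from the exponent of the sample complexity.

\begin{lemma}\label{lem:kernel}
Let $\tau\notin E_0$ and let $B\subset\cO_\tau$ be a closed ball. There is a linear integral operator $\cK$ with a smooth kernel, taking fields on $B$ to fields on $\cO_\tau$, with the following property. For each compact $Q\subset\cO_\tau$ there are a compact $Q'\subset\cO_\tau$ and constants $c,\eta_0>0$ such that
\begin{equation}\label{eq:kernel}
\|z-\cK z\|_Q\le c\,(\varepsilon+\eta\|z\|_B)
\end{equation}
whenever $z$ is a measurable field on $\cO_\tau$ with $\|z\|_B<\infty$, $|\lambda|=1$, $0\le\eta\le\eta_0$, and
\begin{equation}\label{eq:defect}
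|T_\tau z-\lambda z|\le\varepsilon\quad\text{almost everywhere on }Q'\times\cU'
\end{equation}
for some set $\cU'\subseteq\cU$ of measure at least $1-\eta$.
\end{lemma}

\begin{proof}
Fix $x_0\in\cO_\tau$. Follow a word of rank $n$ at $x_0$ by a word that leads to the center of $B$, using Lemma~\ref{lem:access}(c). The combined endpoint map $\Gamma$ has rank $n$ at some $\bu^0$. By the inverse function theorem, there are a neighborhood $W$ of $x_0$ and balls $U_i\subset\cU^\circ$ around the $u_i^0$ with the following properties on $W\times\prod_iU_i$. The endpoint lies in $B$. All intermediate states lie in a compact set $Q'\subset\cO_\tau$. The map $(x,\bu)\mapsto(x,\Gamma(x,\bu),\bu')$ is a diffeomorphism onto its image, where $\bu'$ consists of $Nm-n$ suitable coordinates of $\bu$.

Choose $\rho_i\in C_c^\infty(U_i,\R^{m+1})$ with $\int\hat u\rho_i(u)^\top du=I$. The matrix $A_i=\int_{\cU'}\hat u\rho_i(u)^\top du$ equals $I+O(\eta)$. For small $\eta$, put $\tilde\rho_i^\top=\mathbf{1}_{\cU'}\rho_i^\top A_i^{-1}$. Then $\|\tilde\rho_i-\rho_i\|_{L^1}\le c\eta$. Since $z$ is affine in $u$,
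\begin{equation}\label{eq:moment}
Z(x)=\int z(x,u)\tilde\rho_i(u)^\top du .
\end{equation}
At the states in question, \eqref{eq:defect} gives $z=\lambda^{-\kappa_i}T_{\kappa_i\tau}z+O(\varepsilon)$ for $u\in\cU'$. Substituting this into \eqref{eq:moment} yields
\[
Z(x)=\lambda^{-\kappa_i}\int D\varphi_u^{\kappa_i\tau}(x)^{-1}Z(\varphi_u^{\kappa_i\tau}(x))\,\hat u\,\tilde\rho_i(u)^\top du+O(\varepsilon)
\]
for almost every such $x$. We apply this identity for $i=1,\dots,N$ in turn. The substitutions are valid almost everywhere by Fubini's theorem, since flows preserve null sets. The powers of $\lambda$ cancel because $\sum_i\kappa_i=0$. For almost every $x\in W$ we obtain
\[
Z(x)=\int D\Gamma(x,\bu)^{-1}Z(\Gamma(x,\bu))\,\hat u_N\tilde\rho_N(u_N)^\top\cdots\hat u_1\tilde\rho_1(u_1)^\top d\bu+O(\varepsilon).
\]

Replacing each $\tilde\rho_i$ by $\rho_i$ changes the integral by at most $c\eta\|z\|_B$. We then change variables from $\bu$ to $(\Gamma,\bu')$ and integrate over $\bu'$. The result is an integral of $Z$ over $B$ against a smooth kernel that does not depend on $z$, $\lambda$ or $\cU'$. A locally finite partition of unity on $\cO_\tau$ combines these local operators into $\cK$. Only finitely many of them contribute on $Q$, which gives \eqref{eq:kernel}.
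\end{proof}

By the Arzel\`a--Ascoli theorem, $\cK$ maps bounded sets to sets that are precompact for locally uniform convergence on $\cO_\tau$.

\begin{corollary}\label{cor:finite}
Let $\tau\notin E_0$. Let $\cW_\tau$ be the span of all measurable complex fields on $\cO_\tau$ that are bounded on some ball and satisfy $T_\tau w=\lambda w$ almost everywhere for some $|\lambda|=1$. Modulo null sets, $\cW_\tau$ is a finite-dimensional space of smooth fields. An element that vanishes on a ball is zero.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:kernel} with $\varepsilon=\eta=0$ shows that each generator is smooth. It is then bounded on every closed ball $B\subset\cO_\tau$, so $w=\cK w$ for every such $B$ and every $w\in\cW_\tau$. Restriction to $B$ therefore embeds $\cW_\tau$ in the space of fixed points of a compact operator.
\end{proof}

\subsection{Classification of Aliases}

We now pass from invariance at the sampling times to invariance at all times.

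\begin{proposition}\label{prop:commute}
There is a countable set $E\supseteq E_0$ with the following property. If $\tau\notin E$ and $w$ is a continuous field on $\cO_\tau$ with $T_\tau w=w$, then $(T_tw)(x,u)=w(x,u)$ for all $t$, provided that the trajectory through $(x,u)$ stays in $\cO_\tau$.
\end{proposition}

\begin{proof}
For $\tau\notin E_0$, let $\cV_\tau$ be the space of continuous complex fields on $\cO_\tau$ with $T_\tau w=w$. By Corollary~\ref{cor:finite}, it is finite-dimensional and its elements are smooth.

We first show that $\cL$ maps $\cV_\tau$ into itself. For $w\in\cV_\tau$ we have $P(k\tau)w=T_{-k\tau}\partial_u^2w=0$. By \eqref{eq:interp}, $P(t)w=0$ on $\cG_\tau$ for all $t$. At a point of the open set $\cG_\tau$ and for small $t$, this gives $\partial_u^2T_tw=T_tP(t)w=0$. Differentiating at $t=0$ shows that $\partial_u^2\cL w=0$ on $\cG_\tau$, and hence on $\cO_\tau\times\cU$ by density. Thus $\cL w$ is a field. It lies in $\cV_\tau$ because $\cL$ commutes with $T_\tau$.

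If the trajectory through $p$ stays in $\cO_\tau$, then $\frac{d}{dt}(T_tw)(p)=(T_t\cL w)(p)$ for all $w\in\cV_\tau$. Therefore
\begin{equation}\label{eq:exp}
(T_tw)(p)=(e^{t\cL}w)(p).
\end{equation}
Such points $p$ are dense by Lemma~\ref{lem:access}(b), so $e^{\tau\cL}=I$ on $\cV_\tau$. It follows that $\cL$ is diagonalizable on $\cV_\tau$, with eigenvalues $i\omega$ satisfying $\omega\tau\in2\pi\Z$.

Let $\Omega$ be the set of all $\omega$ that arise in this way for some $\tau\notin E_0$. We claim that $\Omega$ is finite. Fix one period $\tau_1\notin E_0$, and let $w\in\cV_\tau$ be an eigenvector for $i\omega$. By \eqref{eq:exp} and Lemma~\ref{lem:access}(b), $T_{\tau_1}w=e^{i\omega\tau_1}w$ almost everywhere. Also, $w$ is bounded on a ball in $\cO_\tau\cap\cO_{\tau_1}$. Hence $w\in\cW_{\tau_1}$. Finitely many such fields with distinct $\omega$ are eigenvectors of $\cL$ on a common open set of full measure, so they are linearly independent. Thus $\Omega$ has at most $\dim\cW_{\tau_1}$ elements.

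Define
\begin{equation}\label{eq:E}
E=E_0\cup\{2\pi k/|\omega|:\ k=1,2,\dots,\ \ \omega\in\Omega\setminus\{0\}\}.
\end{equation}
For $\tau\notin E$, all eigenvalues of $\cL$ on $\cV_\tau$ vanish. Then $\cL=0$ on $\cV_\tau$, and \eqref{eq:exp} completes the proof.
\end{proof}

\begin{theorem}\label{thm:alias}
Under Assumptions~\ref{as:prior} and~\ref{as:plant}, for every $\tau$ outside the countable set $E$, the aliases at period $\tau$ are exactly the systems
\[
G=F+H/\tau,\qquad H\text{ a hidden rotation}.
\]
If the plant has a hidden rotation, it has an alias at every period. Otherwise it has no alias at any period outside $E$.
\end{theorem}

\begin{proof}
Let $H$ be a hidden rotation and let $\tau>0$ be arbitrary. Since the flows commute, the time-$\tau$ map of $F+H/\tau$ is $\varphi_u^\tau$ composed with the time-one map of $H$. This equals $\varphi_u^\tau$.

Conversely, let $G$ be an alias at $\tau\notin E$. Then $\varphi_u^\tau=\psi_u^\tau$ commutes with every $\psi_u^s$. Differentiating at $s=0$ gives $T_\tau G=G$. By Proposition~\ref{prop:commute}, Lemma~\ref{lem:access}(b) and continuity, $T_tG=G$ everywhere for all $t$. The curve $\zeta(t)=\varphi_u^{-t}(\psi_u^t(x))$ then satisfies
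\[
\dot\zeta=(T_tG)(\zeta,u)-F(\zeta,u)=(G-F)(\zeta,u),\qquad\zeta(\tau)=\zeta(0)=x.
\]
Since also $T_t(G-F)=G-F$, the system $H=\tau(G-F)$ is a hidden rotation.
\end{proof}

The following conditions rule these aliases out.

\begin{proposition}\label{prop:criterion}
(a) Suppose that $F(x_0,u_0)=0$ for some $u_0\in\cU^\circ$, and that $DF(x_0,u_0)$ has $n$ distinct nonzero real eigenvalues. Then the plant has no hidden rotation.

(b) If $L\tau<\pi$, then $F+H/\tau\notin\cP$ for every hidden rotation $H$.
\end{proposition}

\begin{proof}
(a) Let $H$ be a hidden rotation. By Lemma~\ref{lem:access}, there is $\tau\notin E_0$ with $x_0\in\cO_\tau$. Since $H\in\cW_\tau$, it is smooth near $x_0$. The flow of $H(\cdot,u_0)$ maps equilibria of $F(\cdot,u_0)$ to equilibria, so it fixes the isolated equilibrium $x_0$. The matrix $A=DH(x_0,u_0)$ commutes with $DF(x_0,u_0)$ and is therefore diagonalizable over $\R$. Since $e^A=I$, we get $A=0$.

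For $u$ near $u_0$, the map $H(\cdot,u)$ is thus $\frac12$-Lipschitz on a ball around $x_0$, and its orbits that start close to $x_0$ stay in this ball up to time $1$. Such an orbit is closed, so its mean velocity is zero. If its maximal speed is $v$, its diameter is at most $v$, and its velocities differ from one another by at most $v/2$. Hence $v\le v/2$. So $H$ vanishes near $(x_0,u_0)$, and for all $u$ near $x_0$ because it is affine in $u$. Corollary~\ref{cor:finite} gives $H=0$, a contradiction.

(b) Otherwise $H/\tau$ would be $2L$-Lipschitz with a nonconstant orbit of period $\tau$. By Yorke's theorem \cite{yorke}, nonconstant periodic orbits of an $\ell$-Lipschitz vector field on Euclidean space have period at least $2\pi/\ell$. Thus $\tau\ge\pi/L$.
\end{proof}

Part (a) applies, for instance, to the pendulum $\ddot\theta=-\sin\theta+u$ with $0\in\cU^\circ$, because of its upright equilibrium. The pendulum is therefore determined at almost every period, even a period that spans many oscillations.

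\subsection{Stability of the Reconstruction}

Fix a smooth probability density $\chi$ supported in the unit ball of $\R^n$, and set $\chi_\delta(x)=\delta^{-n}\chi(x/\delta)$. For a map $e:\R^n\to\R^n$, define
\[
\|e\|_{1,r}=\sup_{|x|\le r}\big(|e(x)|+\|De(x)\|\big),\qquad [e]_{\delta,r}=\|\chi_\delta*e\|_{1,r}.
\]

\begin{lemma}\label{lem:residual}
For each $r$ there is $c$ with the following property. Let $G\in\cP$, $u\in\cU$, $\delta\in(0,1]$, $z=G-F$ and $e=\psi_u^\tau-\varphi_u^\tau$. If $[e]_{\delta,r}\le4\delta$, then $|e(x)|\le c\delta$ and $|(T_\tau z-z)(x,u)|\le c\delta$ for $|x|\le r$.
\end{lemma}

\begin{proof}
The map $e$ is $2\exp(L\tau)$-Lipschitz, so $|e-\chi_\delta*e|\le c\delta$. This gives the first bound.

For the second, omit $u$ and $\tau$ from the notation. Wherever $\psi$ is differentiable, and hence almost everywhere, $D\psi\,G=G\circ\psi$. Since $T_\tau F=F$,
\[
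D\varphi\,(T_\tau z-z)=G\circ\varphi-D\varphi\,G=(G\circ\varphi-G\circ\psi)+(De)G
\]
almost everywhere. Convolve with $\chi_\delta$ and evaluate at a point $x$ with $|x|\le r$. The middle expression is Lipschitz on bounded sets, uniformly over $\cP$, so convolution changes it by $O(\delta)$. The first term on the right is at most $L|e|=O(\delta)$. Since $De$ is bounded and $G$ is Lipschitz, the last term contributes $D(\chi_\delta*e)(x)G(x)+O(\delta)=O(\delta)$. Finally, $\|D\varphi^{-1}\|\le\exp(L\tau)$.
\end{proof}

\begin{theorem}\label{thm:stable}
Under Assumptions~\ref{as:prior} and~\ref{as:plant}, let $\tau\notin E$ and suppose that $\cP$ contains no alias at period $\tau$. For every compact $Q\subset\cO_\tau$ there are $r,\eta,c>0$ with the following property. If $G\in\cP$, $\delta\in(0,1]$ and
\begin{equation}\label{eq:close}
[\psi_u^\tau-\varphi_u^\tau]_{\delta,r}\le4\delta\quad\text{for all $u$ in a set of measure at least $1-\eta$},
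\end{equation}
then $\|G-F\|_Q\le c\delta$.
\end{theorem}

\begin{proof}
Suppose not. Then there are $G_j\in\cP$ and $\delta_j$ that satisfy \eqref{eq:close} with $r=j$ on sets $\cU_j$ of measure at least $1-1/j$, while $z_j=G_j-F$ has $\|z_j\|_Q>j\delta_j$. Since $\cP$ is bounded on $Q$, we have $\delta_j\to0$. Every $u\in\cU$ is a limit of points $u_j\in\cU_j$.

By Lemma~\ref{lem:residual} and the continuous dependence of flows on the vector field, every limit point of $(G_j)$ in $\cP$ has the same time-$\tau$ maps as $F$. As $\cP$ is compact and contains no alias, $G_j\to F$ locally uniformly.

Fix a closed ball $B\subset\cO_\tau$ and put $a_j=\|z_j\|_B$. Lemmas~\ref{lem:kernel} and~\ref{lem:residual} show that, for every compact $Q_1\subset\cO_\tau$ and all large $j$,
\begin{equation}\label{eq:limit}
\|z_j-\cK z_j\|_{Q_1}\le c(Q_1)\,(\delta_j+a_j/j).
\end{equation}
Taking $Q_1=Q$ gives $j\delta_j\le c(a_j+\delta_j)$, so $\delta_j/a_j\to0$. By \eqref{eq:limit} and the compactness of $\cK$, a subsequence of $z_j/a_j$ converges locally uniformly on $\cO_\tau$ to a continuous field $w$ with $\|w\|_B=1$. Lemma~\ref{lem:residual} gives $T_\tau w=w$.

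Now let the trajectory through $(x,u)$ stay in $\cO_\tau$, and choose $u_j\in\cU_j$ with $u_j\to u$. Let $x_j(t)$ be the trajectory of $G_j$ from $x$ under $u_j$, and set $d_j(t)=x_j(t)-\varphi_{u_j}^t(x)$. Then
\[
\dot d_j=A_j(t)d_j+z_j(x_j(t),u_j),\qquad d_j(0)=0,
\]
where $A_j(t)$ is the average of $DF(\cdot,u_j)$ over the segment between the two trajectories. Uniformly on $[0,\tau]$, we have $x_j(t)\to\varphi_u^t(x)$ and $A_j(t)\to DF(\varphi_u^t(x),u)$. Variation of constants and Proposition~\ref{prop:commute} give
\[
\frac{d_j(\tau)}{a_j}\longrightarrow D\varphi_u^\tau(x)\int_0^\tau(T_tw)(x,u)\,dt=\tau\,D\varphi_u^\tau(x)\,w(x,u).
\]
By Lemma~\ref{lem:residual}, $|d_j(\tau)|\le c\delta_j=o(a_j)$. Hence $w(x,u)=0$. Such pairs $(x,u)$ are dense, which contradicts $\|w\|_B=1$.
\end{proof}

The theorem remains true if $r$ is increased or $\eta$ is decreased. It converts a prediction error at the sampling times into a bound on the vector field.

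\begin{corollary}\label{cor:Lp}
Under the hypotheses of Theorem~\ref{thm:stable}, for $1\le p\le\infty$ and all $G\in\cP$,
\[
\|G-F\|_Q\le c\,\|\psi^\tau-\varphi^\tau\|_{L^p(\{|x|\le r+1\}\times\cU)}^{1/(2+n/p)}.
\]
\end{corollary}

\begin{proof}
Let $\varepsilon$ be any number larger than the $L^p$ norm on the right. By the inequalities of Markov and H\"older, $[\psi_u^\tau-\varphi_u^\tau]_{\delta,r}\le c_1\varepsilon\delta^{-1-n/p}$ for $\delta\le1$ and for $u$ outside a set of measure $\eta$. Apply Theorem~\ref{thm:stable} with $\delta^{2+n/p}=c_1\varepsilon$. If this $\delta$ exceeds $1$, use instead that $\cP$ is bounded on $Q$.
\end{proof}

\subsection{Safety-Critical Synthesis}

We solve Problem~\ref{prob} by fitting the sampled map and then testing the fit at a few random inputs. The design parameters are $r$, $\eta$, an accuracy $\delta\in(0,1/2)$ and a failure probability $\gamma\in(0,1/4]$.

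\emph{Stage 1: Fit.} Put $a=n/(2n+2m)$ and fix an integer $s>2/a$. Divide $[-r-1,r+1]^n\times\cU$ into $O(\delta^{-n/2})$ congruent boxes with sides of order $\delta^a$. In each box, take a uniform grid with $s+1$ nodes per coordinate, and average $\lceil\delta^{-4-n/2}\rceil$ experiments at each node. Let $\hat\varphi_u(x)$ be the piecewise tensor-product polynomial that interpolates these averages.

\emph{Stage 2: Test.} Draw $J=\lceil\eta^{-1}\log(2/\gamma)\rceil$ inputs independently and uniformly from $\cU$. For each drawn input $u$, perform
\[
K_1=\big\lceil c_0\,\delta^{-(n+4)}\log(J/(\gamma\delta))\big\rceil
\]
experiments from independent states $x_i$, uniform in the ball of radius $r+1$. The constant $c_0$ is fixed in the proof below. With $y_i$ the observations and $v$ the volume of this ball, form
\[
Y_u(x)=\frac{v}{K_1}\sum_{i=1}^{K_1}y_i\,\chi_\delta(x-x_i).
\]
The test passes if $\|Y_u-\chi_\delta*\hat\varphi_u\|_{1,r}\le2\delta$ for all $J$ inputs. In that case, set
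\begin{equation}\label{eq:S}
\cS=\{G\in\cP:\ [\psi_u^\tau-\hat\varphi_u]_{\delta,r}\le3\delta\text{ for all $u$ in a set of measure at least $1-\eta$}\}.
\end{equation}
If the test fails or this set is empty, set $\cS=\cP$. The certificate is
\[
\lb(x,u)=\inf_{G\in\cS}b_G(x,u).
\]

The controller holds its input for a period $\Delta\le1$, which need not equal $\tau$. Trajectories of members of $\cP$ that start in $\cC$ stay in a known ball up to time $1$. On that ball, their speeds and the Lipschitz constants of the $b_G$ have known bounds. This gives a known constant $\Lambda$ such that
\begin{equation}\label{eq:margin}
|b_G(\psi_u^t(x),u)-b_G(x,u)|\le\Lambda t\qquad(G\in\cP,\ x\in\cC,\ u\in\cU,\ 0\le t\le1).
\end{equation}
At each control update, the controller measures the state $x$ exactly and solves
\begin{equation}\label{eq:program}
\min_{u\in\cU}\ |u|^2\quad\text{subject to}\quad\lb(x,u)\ge\Lambda\Delta .
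\end{equation}
This program is convex, because $\lb$ is an infimum of affine functions of $u$.

\begin{theorem}\label{thm:safe}
For fixed $\tau,r,\eta,\gamma$, the procedure uses $O(\delta^{-(n+4)}\log(1/\delta))$ experiments.
\begin{enumerate}
\item[(a)] Let any $G\in\cP$ generate the data, at any period $\tau$. With probability at least $1-\gamma$, $\lb\le b_G$ on $\cC\times\cU$. On this event, a closed-loop trajectory that starts in $\cC$ stays in $\cC$ for as long as \eqref{eq:program} is feasible.
\end{enumerate}
Suppose now that $F$ generates the data, Assumptions~\ref{as:prior} and~\ref{as:plant} hold, $\tau\notin E$, and $\cP$ contains no alias at period $\tau$.
\begin{enumerate}
\item[(b)] Let $Q\subset\cO_\tau$ be compact. If $r$ is large enough and $\eta$ is small enough, there is $c$ such that, for all small $\delta$, with probability at least $1-\gamma$,
\[
0\le b_F-\lb\le c\delta\quad\text{on }Q\times\cU.
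\]
\item[(c)] Suppose that $\max_{u\in\cU}b_F(x,u)>\Lambda\Delta$ for all $x\in\cC$. If $r$ is large enough and $\eta$ is small enough, then for all small $\delta$, with probability at least $1-\gamma$, program \eqref{eq:program} is feasible on all of $\cC$ and every closed-loop trajectory from $\cC$ is safe for all time.
\end{enumerate}
\end{theorem}

\begin{proof}
Stage 1 uses $O(\delta^{-n/2}\delta^{-4-n/2})$ experiments and Stage 2 uses $JK_1$, which gives the count.

We first bound the error of $Y_u$ when $G\in\cP$ generates the data. For $|x|\le r$, the mean of $Y_u$ is $\chi_\delta*\psi_u^\tau$. Let $X$ be a component of $v\,y_i\chi_\delta(x-x_i)$ or of its derivative in $x$. It is nonzero with probability at most $c\delta^n$, and $y_i$ is a bounded vector plus Gaussian noise. Hence $\mathbb{E}|X|^k\le k!\,(c\delta^{-n-1})^k\delta^n$ for $k\ge2$. By Bernstein's inequality, the combined error of $Y_u$ and $DY_u$ at $x$ exceeds $\delta/2$ with probability at most $c\exp(-K_1\delta^{n+4}/c)$.

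Outside an event of probability $c\exp(-K_1/c)$, the average of the $|y_i|$ is bounded by a constant, and the first two derivatives of the error are then $O(\delta^{-n-2})$. It therefore suffices to take a union bound over a grid whose spacing is a small multiple of $\delta^{n+3}$. For $c_0$ large enough, depending only on $n,L,\beta,\tau,r,\sigma$ and $\chi$, we obtain
\begin{equation}\label{eq:accurate}
\|Y_u-\chi_\delta*\psi_u^\tau\|_{1,r}\le\delta\quad\text{for all $J$ inputs}
\end{equation}
with probability at least $1-\gamma/2$.

(a) Condition on Stage 1. If $G$ satisfies the condition in \eqref{eq:S}, then $G\in\cS$ whatever the outcome of the test. Otherwise, the inputs with $[\psi_u^\tau-\hat\varphi_u]_{\delta,r}>3\delta$ have measure greater than $\eta$. One of them is drawn with probability at least $1-\exp(-\eta J)\ge1-\gamma/2$. If \eqref{eq:accurate} also holds, the test fails and $\cS=\cP$. Thus $G\in\cS$, and hence $\lb\le b_G$, with probability at least $1-\gamma$. By \eqref{eq:margin}, a feasible input then keeps $b_G\ge0$ throughout the holding interval.

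(b) The map $(x,u)\mapsto\varphi_u^\tau(x)$ is smooth. The interpolation error in Stage 1 is therefore $O(\delta^{as})$. With probability at least $1-\gamma/2$, the averaged noise is $O(\delta^{2+n/4}\sqrt{\log(1/\delta)})$ at every node. Both errors are $o(\delta^2)$, so for small $\delta$,
\[
[\hat\varphi_u-\varphi_u^\tau]_{\delta,r}\le c\delta^{-1}\sup|\hat\varphi-\varphi^\tau|\le\delta\qquad\text{for all }u\in\cU.
\]
If \eqref{eq:accurate} holds as well, then the test passes, $F\in\cS$, and every $G\in\cS$ satisfies \eqref{eq:close}. Theorem~\ref{thm:stable} gives $\|G-F\|_Q\le c\delta$ for all $G\in\cS$, and (b) follows.

(c) By compactness, $\max_ub_F\ge\Lambda\Delta+\mu$ on $\cC$ for some $\mu>0$. Choose $\varepsilon>0$ with $2L\varepsilon\sup_\cC\|Dh\|\le\mu/2$. Since $\cO_\tau$ is dense, there is a finite set $Q\subset\cO_\tau$ within distance $\varepsilon$ of every point of $\cC$. On the event used in (b), $F\in\cS$ and $\|G-F\|_\cC\le c\delta+2L\varepsilon$ for all $G\in\cS$. For small $\delta$ this gives $b_F-\mu\le\lb\le b_F$ on $\cC\times\cU$. So \eqref{eq:program} is feasible on $\cC$, and safety follows by induction over the holding intervals.
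\end{proof}

\subsection{A Lower Bound for All Sampling Schemes}

We now give the designer more freedom. In a \emph{general experiment}, the designer chooses an initial state, any measurable input signal with values in $\cU$, and any duration up to a fixed horizon $\bar t$, and observes the final state with the same noise as before. The choices may depend on earlier observations. Since the dynamics are deterministic, this includes sampling one trajectory arbitrarily fast, with each sample counted as one experiment.

\begin{theorem}\label{thm:lower}
Let $F$ satisfy Assumption~\ref{as:plant} and obey the bounds defining $\cP$ with constants strictly smaller than $L$ and $\beta$. Let $Q\subseteq\cC$ be a ball on which $Dh\ne0$. Suppose that a procedure uses $K$ general experiments and returns $\lb$ such that
\[
\mathbb{P}_G(\lb\le b_G\text{ on }Q\times\cU)\ge\tfrac34\ \text{ for all }G\in\cP,\qquad
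\mathbb{P}_F(\lb\ge b_F-\delta\text{ on }Q\times\cU)\ge\tfrac34 .
\]
If $\delta$ is small enough, then $K\ge c\,\sigma^2\delta^{-(n+4)}$, where $c>0$ does not depend on $\delta$ or on the procedure.
\end{theorem}

\begin{proof}
We perturb the plant by small changes of coordinates. By Assumption~\ref{as:plant}, $F(x,\cdot)$ does not vanish identically at any $x$. After shrinking $Q$, there are thus an input $u_0$ and a matrix $A$ with $Dh(x)AF(x,u_0)\le-1$ on $Q$. Choose a smooth map $\zeta:\R^n\to\R^n$, supported in the open unit ball, with $\zeta(0)=0$ and $D\zeta(0)=A$. For small $\ell$, place $M\ge c\ell^{-n}$ disjoint balls $B_j$ of radius $\ell$ in $Q$, with centers $x_j$. Define
\[
\Theta_j(x)=x+a\ell^2\zeta\big((x-x_j)/\ell\big),\qquad G_j(\Theta_j(x),u)=D\Theta_j(x)F(x,u).
\]
The map $\Theta_j$ is the identity outside $B_j$, and $\Theta_j-\mathrm{id}$ has $C^2$ norm $O(a)$, uniformly in $\ell\le1$. For a small fixed $a>0$, it is therefore a diffeomorphism and $G_j\in\cP$. With $\ell=2\delta/a$, we have
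\begin{equation}\label{eq:gap}
b_{G_j}(x_j,u_0)=b_F(x_j,u_0)+a\ell\,Dh(x_j)AF(x_j,u_0)\le b_F(x_j,u_0)-2\delta .
\end{equation}

If $\Phi$ is the transition map of $F$ for some input signal and duration, that of $G_j$ is $\Theta_j\circ\Phi\circ\Theta_j^{-1}$. The two maps differ by at most $c\ell^2(1+\exp(L\bar t))$, and they agree at $x$ unless $x\in B_j$ or $\Phi(x)\in B_j$. Each experiment is thus affected by at most two of the $M$ perturbations. The chain rule for the Kullback--Leibler divergence gives
\[
\sum_{j=1}^M\mathrm{KL}(\mathbb{P}_F\,\|\,\mathbb{P}_{G_j})\le cK\ell^4/\sigma^2 .
\]
The event $\lb(x_j,u_0)\ge b_F(x_j,u_0)-\delta$ has probability at least $3/4$ under $F$. By \eqref{eq:gap}, it has probability at most $1/4$ under $G_j$. Pinsker's inequality shows that each divergence is at least $1/2$. Hence $K\ge c\sigma^2\ell^{-(n+4)}$.
\end{proof}

These perturbations change the vector field by order $\ell$ and the sampled map by $O(\ell^{2+n/p})$ in $L^p$. The exponent in Corollary~\ref{cor:Lp} therefore cannot be improved.

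Two examples show that the main hypotheses cannot be dropped. The plant $\dot x_1=1$, $\dot x_2=u$ is accessible but not strongly accessible. At any period $\tau$, adding $a\cos(2\pi x_1/\tau)$ to $\dot x_2$ leaves all transitions unchanged. This gives aliases arbitrarily close to the plant, so dense data alone do not remove the uncertainty.

Exceptional periods also occur. Consider the fully actuated plant
\[
\dot\theta=1+u_1,\qquad\dot\zeta=iu_1\zeta+u_2+iu_3,\qquad(\theta,\zeta)\in\R\times\mathbb{C}.
\]
Adding $ae^{i\theta}$ to $\dot\zeta$ changes $\zeta(t)$ by $ae^{i(\theta(0)+u_1t)}\int_0^te^{is}ds$, which vanishes at $t=2\pi$ for every input. The added field has no periodic orbit, so this alias does not come from a hidden rotation. Hence $2\pi\in E$.

\section{Case Study}\label{sec:case}

We apply the results to the DC motor used in \cite{niu}, for which
\[
f(x)=\begin{bmatrix}-39.3153&0\\0&-1.6599\end{bmatrix}x+f_0,\quad
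f_0=\begin{bmatrix}19.1083\\-3.3333\end{bmatrix},\quad
g(x)=Sx,\quad S=\begin{bmatrix}0&-32.2293\\22.9478&0\end{bmatrix}.
\]
We run the experiments with $\cU=[-1/2,1/2]$. Since fields are affine in $u$, an error bound on this interval extends to the full input range $[-4,4]$ with an extra factor of $8$.

\begin{proposition}
The motor satisfies Assumption~\ref{as:plant} and has no hidden rotation. One can take $E=\emptyset$, and $\cO_\tau=\R^2$ for every $\tau>0$.
\end{proposition}

\begin{proof}
We have $S^2=-\nu I$ with $\nu=32.2293\cdot22.9478<740$. On linear vector fields $\ad_g^3=-4\nu\ad_g$, and on constant ones $\ad_g=-S$. Hence $(\ad_g^3+4\nu\ad_g)f=-3\nu Sf_0$, and one more bracket with $g$ gives a nonzero multiple of $f_0$. These two constant fields are independent, since $S$ has no real eigenvector. This proves strong accessibility. Proposition~\ref{prop:criterion}(a) applies at the equilibrium for $u=0$.

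For $|u|\le1/2$, the matrix $A(u)=DF(\cdot,u)$ has negative trace, positive determinant and discriminant $37.6554^2-4\nu u^2>0$. Its eigenvalues are real, distinct and negative. For every $p$, the entries of $R(t,p)$ and $V^t(p)$ are therefore finite combinations of functions $t^ke^{\mu t}$ with real $\mu$. A nonzero function of this kind has finitely many zeros. So no period needs to be excluded in Step~1 of Lemma~\ref{lem:access}, and $E_0=\emptyset$. For the same reason \eqref{eq:span} holds at every point, and Step~2 gives $\cO_\tau=\R^2$.

By \eqref{eq:E}, it remains to show that a smooth field with $T_tw=e^{i\omega t}w$ and $\omega\ne0$ vanishes. Fix $u$, and use coordinates that are centered at the equilibrium and diagonalize $A(u)$. Then $T_t$ multiplies each Taylor coefficient of $w$ by a positive number, so all of these coefficients vanish. Since trajectories approach the equilibrium exponentially, $w(\varphi_u^t(x),u)$ decays faster than any exponential. Hence $|w(x,u)|=|e^{-tA(u)}w(\varphi_u^t(x),u)|\to0$ as $t\to\infty$.
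\end{proof}

For this motor, the conclusions of Theorems~\ref{thm:stable} and~\ref{thm:safe} hold on every compact set and at every data period. This includes the period $0.01$\,s used in \cite{niu} and all longer ones.

\section{Conclusion}\label{sec:conclusion}

We studied what transitions at one fixed period reveal about an analytic, globally Lipschitz and strongly accessible plant. Outside a countable set of periods, its only aliases come from hidden rotations. If the known bounds exclude them, the CBF constraint can be certified, away from a set of codimension at least two, with $O(\delta^{-(n+4)}\log(1/\delta))$ experiments. For a plant that obeys the bounds strictly, faster sampling cannot improve the power of $\delta$.

These results concern the amount of data. The constants and the required values of $r$ and $\eta$ come from a compactness argument and depend on the plant and on $\tau$. We have not given an efficient way to evaluate $\lb$, and our experiments may leave the safe set. Explicit constants, efficient computation, safe data collection and plants of finite smoothness remain open.

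\appendix

We use the following standard fact. The common zero set of any family of analytic functions on a connected analytic manifold is a countable union of connected analytic submanifolds. This is clear if all the functions vanish identically. Otherwise let $\phi$ be one that does not. In a chart, each zero of $\phi$ lies on one of the countably many hypersurfaces $\{\partial^k\phi=0,\ d\,\partial^k\phi\ne0\}$, where $k$ is a multi-index. Restricting the family to the components of these hypersurfaces proves the claim by induction on the dimension.

\begin{proposition}\label{prop:app}
Let $R(t)$ be a real analytic matrix function on $\R$, and let $N=\bigcap_{t\in\R}\ker R(t)$. For all but countably many $\tau>0$, we have $\bigcap_{k\in\Z}\ker R(s+k\tau)=N$ for every $s\in\R$.
\end{proposition}

\begin{proof}
Consider the triples $(\tau,s,\xi)$ such that $\tau>0$, $\xi$ is a unit vector in $N^\perp$, and $R(s+k\tau)\xi=0$ for all $k\in\Z$. They form a countable union of connected analytic submanifolds. It suffices to show that $\tau$ is constant on each of them. If it is not, the set contains an analytic arc $(\tau,s(\tau),\xi(\tau))$ defined on a neighborhood of an interval $I=[\tau_1,\tau_2]$ with $0<\tau_1<\tau_2$.

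The functions $\tau\mapsto v^\top\xi(\tau)$, with $v$ a constant vector, form a finite-dimensional space. There is an integer $l$ such that its nonzero elements have at most $l$ zeros in $I$. Otherwise, a sequence of normalized elements with more and more zeros would have a nonzero limit point. By Rolle's theorem, that limit would have a zero of infinite order, contrary to analyticity.

The values of the continuous function $(t-s(\tau))/\tau$ at $\tau_1$ and $\tau_2$ differ by $t(1/\tau_1-1/\tau_2)+O(1)$. For every large $t$, this function therefore takes an integer value at more than $l$ points of $I$. At each of these points $R(t)\xi(\tau)=0$, so $R(t)\xi(\cdot)$ vanishes on all of $I$. Thus $R(t)\xi(\tau_1)=0$ for all large $t$, and for all $t$ by analyticity. Then $\xi(\tau_1)\in N$, which is impossible for a unit vector in $N^\perp$.
\end{proof}

\end{document}
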